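# Chaos Is the Price of Beating Periodic Sampling in Linear Periodic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples can event-triggered control save, and how unpredictable must its traffic become to save them? We answer both questions for periodic event-triggered control (PETC) of an undisturbed linear plant with a fixed state-feedback gain and a bound on the inter-sample time. Under a generic rank condition, we determine, up to closure, all triples of average inter-sample time, decay rate and traffic entropy that are achievable when the checking period and a time-dependent quadratic triggering condition are free. A periodic schedule must make all its modes decay at the required rate. PETC can approach the average of any schedule whose $\kappa$-th largest mode does so, where the integer $\kappa$ is fixed by the loop and the bound. It pays in entropy for the excess growth of the larger modes. Without any rank condition, PETC with zero entropy never beats multi-rate periodic sampling. For the standard relative-threshold rule, we give planar loops on which it beats every periodic schedule by an arbitrarily large factor. This rule is also chaotic at all small thresholds, with fast enough checking, if the dominant poles are a simple stable complex pair and an explicit integral is positive. In the plane, a negative integral gives zero entropy.

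## I. INTRODUCTION

Event-triggered control (ETC) was introduced to control a plant with fewer samples than a clock would use [1], [2]. Its digital version, periodic ETC (PETC) [3], tests a triggering condition at multiples of a checking period. Whether such schemes improve on periodic control depends on the setting. There are positive results for stochastic quadratic costs [1], [4] and a negative one for the $\ell_2$ gain [5]. For the setting of [2], [3], a linear plant with a given gain and a required decay rate, we know of no characterization of the possible savings.

Work on the traffic in this setting falls into two groups. The first describes the limit behavior of the inter-sample times of planar systems [6], [7]. The second builds finite-state traffic models [8]–[10], which are used to compute the average inter-sample time of a given design and to improve it by sampling early.

Gleizer and Mazo [11] joined the two groups. They observed that the traffic can be chaotic, and introduced its *behavioral entropy* to measure this. They also proved that a stable periodic pattern of a stabilizing PETC is itself a stabilizing schedule. Hence PETC can only beat periodic sampling through aperiodic or chaotic traffic.

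Several questions remain after [11]. Aperiodic traffic may have zero entropy, so it is unclear whether chaos is needed. If it is, one would like to know how much of it a given saving requires. The abstractions of [11] bound the entropy from above, so they cannot certify that chaos occurs. Finally, the examples there associate chaos with large thresholds, which suggests that a cautious design avoids it.

The main result of this work, Theorem 3, is the exact trade-off between savings, decay and chaos. Consider a periodic schedule with $m$ samples per period, period $T$, and monodromy eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$. Fix a maximum inter-sample time and assume a generic rank condition. Then there is an integer $\kappa$ such that, up to closure, some quadratic PETC has average inter-sample time at least $y$, decay rate $\alpha$ and entropy at most $\eta$ if and only if some schedule satisfies
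$$
T\ge ym,\qquad |\lambda_\kappa|\le e^{-\alpha T},\qquad \sum_j\log^+\big(e^{\alpha T}|\lambda_j|\big)\le\eta m .
$$
The schedule itself may be unstable. The first two inequalities also limit every other sampling rule with the same maximum inter-sample time (Corollary 2).

We obtain three further results.

1. For every linear loop, PETC can beat all periodic schedules only with positive entropy (Corollary 1).
2. Consider the rule of [2] with a small threshold and fast checking, on a loop with an oscillatory dominant mode. An explicit integral bounds its entropy from below, and in the plane it gives the entropy to leading order (Theorem 2). In particular, chaos occurs at arbitrarily small thresholds.
3. On a family of planar loops, the same rule beats all periodic schedules, including multi-rate ones, by an unbounded factor (Theorem 4).

Our methods have several sources. The entropy expression has the form of the data-rate formula for exponential stabilization [12], [13], and the information carried by event times is studied in [16]. Volume counts like our Lemma 1 bound the stabilizability radius of switched systems in [15]. Our steering lemmas are elementary versions of ideas on invariant control sets [17] and universal nonsingular controls [18].

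The closest technique is that of Da Silva and Kawan [14]. They bound invariance entropy by the exponents of periodic trajectories and prove equality under uniform hyperbolicity. We borrow their device of attaching a fixed regular loop to a long periodic orbit. Here no hyperbolicity is assumed, the sampling and decay rates are prescribed, and the bound must be attained by a memoryless quadratic trigger.

The paper is organized as follows. §II gives preliminaries and §III states the problem. §IV shows when traffic must be chaotic, and §V derives the trade-off. Examples are in §VI and conclusions in §VII. The longer proofs are in the Appendix.

## II. Mathematical Preliminaries

We write $|x|$ for the Euclidean norm on $\mathbb R^n$, $n\ge2$, and $\|X\|$ for the induced matrix norm. The eigenvalues $\lambda_j(X)$ and singular values $\mathrm{sv}_j(X)$ are ordered by non-increasing modulus. Logarithms are natural, and $\log^+t=\log\max(1,t)$.

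As in [11], an *o-line* is a line through the origin. The o-line of $x\ne0$ is $[x]$. The compact manifold of all o-lines is $\mathbb P$, and $\mathbb P(V)$ is the set of o-lines in a subspace $V$. The normalized surface measure on the unit sphere is $\mu$.

A *word* $w=s_1\dots s_m$ is a finite sequence of positive numbers, its *letters*. Its length is $|w|=m$ and its duration is $T(w)=\sum s_i$. We write $uw$ for concatenation and $w^k$, $w^\omega$ for finite and infinite repetition.

### A. Expansion of linear maps

For a square matrix $X$ put
$$
\Phi(X)=\prod_j\max(1,\mathrm{sv}_j(X)),\qquad \Psi(X)=\prod_j\max(1,|\lambda_j(X)|).
$$
These are the largest norm and the largest spectral radius among the exterior powers $\Lambda^kX$, $0\le k\le n$. Hence both are continuous, and for $c\ge1$
$$
\Phi(XY)\le\Phi(X)\Phi(Y),\quad \Phi(X)\le\Phi(cX)\le c^n\Phi(X),\quad \Psi(X)=\lim_k\Phi(X^k)^{1/k}\le\Phi(X).\tag{1}
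$$

**Lemma 1.** *There is a constant $c_n$ with the following property. If $X\ne0$ and $U$ is a set of unit vectors with $\mu(U)>0$, then some $x\in U$ satisfies $Xx\neq0$ and $\Phi(X/|Xx|)\le c_n/\mu(U)$.*

*Proof.* The number $r=\sup_{x\in U}|Xx|$ is positive, because the unit vectors in $\ker X$ have measure zero. In the basis of right singular vectors of $X$, the set $[0,1]\cdot U$ lies in a box with half-sides $\min(1,r/\mathrm{sv}_j(X))$. Comparing volumes gives $v_n\mu(U)\le2^n/\Phi(X/r)$, where $v_n$ is the volume of the unit ball. Take $x\in U$ with $|Xx|\ge r/2$, and $c_n=4^n/v_n$. ∎

## III. Event-triggered traffic and periodic schedules

Consider the sample-and-hold loop
$$
\dot\xi(t)=A\xi(t)+BK\xi(t_i),\qquad t\in[t_i,t_{i+1}),\quad t_0=0,\tag{2}
$$
and put $F=A+BK$ and $G=BKF$. Between samples, $\xi(t_i+s)=M(s)\xi(t_i)$ with
$$
M(s)=I+\int_0^se^{At}\,dt\,F .
$$
For $w=s_1\dots s_m$ let $M_w=M(s_m)\cdots M(s_1)$, so that $M_{uw}=M_wM_u$.

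The matrices $A,B,K$ and a maximum inter-sample time $\bar\tau$ are fixed. We use the class of triggers of [11]. A *PETC design* $\mathcal S$ consists of a checking period $h$ with $\bar\tau\in h\mathbb N$ and symmetric $2n\times2n$ matrices $Q(s)$. After sampling the state $x$, it waits for the time
$$
\tau(x)=\min\{s\in h\mathbb N \mid g_x(s)>0\text{ or }s=\bar\tau\},\qquad
g_x(s)=\begin{bmatrix}M(s)x\\x\end{bmatrix}^{\mathsf T}Q(s)\begin{bmatrix}M(s)x\\x\end{bmatrix}.\tag{3}
$$
The samples obey $x_{i+1}=M(\tau(x_i))x_i$. Continuous ETC (CETC) tests the same condition at all $s>0$. The *relative-threshold rule* of [2] is the case with constant $Q$ that samples when
$$
|\xi(t)-\xi(t_i)|>\sigma|\xi(t)|.\tag{4}
$$

### A. Metrics

Let $w_l(x)$ be the word formed by the first $l$ inter-sample times from the initial state $x$. Let $N(l)$ be the number of distinct such words. Following [11], the infimal limit average and the behavioral entropy are
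$$
\mathrm{ILA}(\mathcal S)=\inf_x\liminf_{l\to\infty}\frac{T(w_l(x))}{l},\qquad H(\mathcal S)=\limsup_{l\to\infty}\frac{\log N(l)}{l}.
$$
The traffic is *chaotic* if $H(\mathcal S)>0$. The design has *decay rate* $\alpha$ if there is $C$ such that every solution satisfies $|\xi(t)|\le Ce^{-\alpha t}|\xi(0)|$.

**Definition 1.** Let $y,\alpha>0$ and $\eta\ge0$. A design *achieves* $(y,\alpha,\eta)$ if it has $\mathrm{ILA}\ge y$, decay rate $\alpha$ and $H\le\eta$. The set of triples achieved by some design is $\mathcal A$. Closures of sets of triples are taken in $(0,\infty)^2\times[0,\infty)$.

A *periodic schedule* uses the inter-sample times $w^\omega$ whatever the state. It has a decay rate greater than $\alpha$ exactly when $|\lambda_1(M_w)|<e^{-\alpha T(w)}$. For $\alpha\ge0$ define
$$
y_j(\alpha)=\sup\Big\{\frac{T(w)}{|w|}\ \Big|\ w\text{ has letters in }(0,\bar\tau],\ |\lambda_j(M_w)|<e^{-\alpha T(w)}\Big\},
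$$
with $\sup\emptyset=0$. Thus $y_1(\alpha)$ is the best average of multi-rate periodic sampling.

### B. Problem statement

**Problem Statement.** Given $(A,B,K,\bar\tau)$, (i) decide whether beating $y_1$ requires chaos, (ii) determine $\mathcal A$, and (iii) find when the standard rule (4) is chaotic and how much it can save.

## IV. Qualitative analysis: when traffic must be chaotic

All the lower bounds on entropy in this section come from one observation.

**Lemma 2.** *Let $U$ be a set of unit vectors with $\mu(U)>0$, and let $l\in\mathbb N$. For some word $w$, the set $U_w=\{x\in U\mid w_l(x)=w\}$ has measure at least $\mu(U)/N(l)$. If $M_w\ne0$, then some $x\in U_w$ satisfies $M_wx\ne0$ and*
$$
\Phi(M_w/|M_wx|)\le c_nN(l)/\mu(U).
$$

*Proof.* Apply the pigeonhole principle and then Lemma 1. ∎

### A. Orderly traffic can be replayed

**Theorem 1.** *Suppose $\mathcal S$ achieves $(y,\alpha,\eta)$. For every $\varepsilon>0$, it generates a word $w$ with*
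$$
T(w)\ge(y-\varepsilon)|w|,\qquad \|M_w\|\le e^{-(\alpha-\eta/y-\varepsilon)T(w)} .
$$

*Proof.* Fix $0<y'<y$ and any set $U$ of unit vectors with $\mu(U)>0$. Every $x$ satisfies $T(w_l(x))\ge y'l$ for all large $l$. So for large $l$ this inequality holds on a subset of $U$ of measure at least $\mu(U)/2$. Lemma 2, applied to that subset, gives a word $w$ of length $l$ and a set $U_w\subseteq U$ with
$$
T(w)\ge y'l,\qquad \mu(U_w)\ge\frac{\mu(U)}{2N(l)},\qquad |M_wx|\le Ce^{-\alpha T(w)}\ \text{ on }U_w.\tag{5}
$$
Since $\|X\|\le\Phi(X)$, it also gives
$$
\|M_w\|\le \frac{2c_nC}{\mu(U)}\,N(l)\,e^{-\alpha T(w)} .
$$
Now $\log N(l)\le(\eta+o(1))l\le(\eta+o(1))T(w)/y'$. Take $y'$ close to $y$, and then $l$ large. ∎

Replaying a suitable piece of the traffic in open loop therefore loses at most about $\eta/y$ in decay rate.

**Corollary 1.** *Suppose $\mathcal S$ has decay rate $\alpha$, and $\mathrm{ILA}(\mathcal S)>y_1(\alpha')$ for some $\alpha'\in[0,\alpha)$. Then*
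$$
H(\mathcal S)\ge(\alpha-\alpha')\,\mathrm{ILA}(\mathcal S)>0 .
$$

*Proof.* Otherwise Theorem 1 gives a word with $\|M_w\|<e^{-\alpha'T(w)}$ and average greater than $y_1(\alpha')$. ∎

This removes the first alternative from the conclusion "aperiodic or chaotic" of [11].

### B. Small thresholds

Suppose $F$ has a simple pair of eigenvalues $-a\pm i\omega$, with $a\ge0$ and $\omega>0$, and that all its other eigenvalues have real part less than $-a$. We then say that $F$ has an *oscillatory dominant mode*. Choose coordinates $x=Z(x',x'')$, with $x'\in\mathbb R^2$, in which
$$
Z^{-1}FZ=\mathrm{diag}(-aI+\omega J,\ F_2),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad F_2+F_2^{\mathsf T}\prec-2aI .
$$
Let $G_{11}$ be the leading $2\times2$ block of $Z^{-1}GZ$. With $e(\theta)=(\cos\theta,\sin\theta)^{\mathsf T}$ and $x(\theta)=Z(e(\theta),0)$, define
$$
r(\theta)=\frac{|x(\theta)|}{|Fx(\theta)|},\qquad q(\theta)=e(\theta)^{\mathsf T}G_{11}e(\theta),\qquad
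\langle\varphi\rangle=\frac{\int_0^\pi\varphi/r\,d\theta}{\int_0^\pi1/r\,d\theta},
$$
and
$$
\Gamma=\big\langle r^2\,(q-\tfrac12\operatorname{tr}G_{11})\big\rangle .
$$
The next theorem is proved in Appendix A.

**Theorem 2.** *Let $F$ have an oscillatory dominant mode, and let $\mathcal S$ use rule (4). There are $C,\nu_0>0$ such that the following hold whenever $\nu:=\sigma+h/\sigma\le\nu_0$.*

*(i) $H(\mathcal S)\ge\sigma^2(\Gamma-C\nu)$.*

*(ii) If $n=2$, then $H(\mathcal S)\le\sigma^2\max(0,\Gamma+C\nu)$.*

*(iii) If $n=2$, then $\mathrm{ILA}(\mathcal S)\ge\sigma(\langle r\rangle-C\nu)$, and $\mathcal S$ has decay rate*
$$
a+\sigma\Big(\frac{\langle r^2q\rangle}{2\langle r\rangle}-C\nu\Big).
$$

*For $n=2$, the constants can be chosen locally uniformly in $(A,B,K)$.*

Thus $\Gamma>0$ forces chaos for all small $\nu$. In the plane, $\Gamma<0$ forces the entropy to be exactly zero. The two signs are equally common, in the following sense.

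**Proposition 1.** *Fix $F$ with an oscillatory dominant mode, and suppose its restriction to the dominant plane is not normal. Then $\Gamma\ne0$ for almost every $(B,K)$, where $A=F-BK$. The loop $(A+2BK,B,-K)$ has the same $F$ and the opposite $\Gamma$.*

*Proof.* For fixed $F$, the number $\Gamma$ is linear in $BK$. This gives the last claim. Since rank-one matrices span all matrices, it remains to show that this linear functional is not zero.

After a shift of $\theta$ we have $|x(\theta)|^2=c_1+c_2\cos2\theta$, and $c_2\ne0$ by non-normality. Write $-a+i\omega=\rho e^{i\phi}$ with $0<\phi<\pi$. Then $Fx(\theta)=\rho\,x(\theta+\phi)$ and
$$
|x(\theta)|^2-|x(\theta+\phi)|^2=2c_2\sin\phi\,\sin(2\theta+\phi).
$$
So $\rho r(\theta)-1$ has the sign of $c_2\sin(2\theta+\phi)$, and therefore $\int_0^\pi r\sin(2\theta+\phi)\,d\theta\ne0$. As $F$ is invertible, some matrix in place of $BK$ gives $q-\frac12\operatorname{tr}G_{11}=\sin(2\theta+\phi)$. For that matrix, $\Gamma\neq0$. ∎

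### C. Digital implementations of a stable pattern

In one example of [11], CETC converges to a constant inter-sample time while its PETC implementation appears chaotic. The next result explains this. The effect is a relative of micro-chaos in quantized control [19].

**Proposition 2.** *Let $Q$ be continuously differentiable on $[0,\bar\tau]$. Let $M(s_*)v=\lambda v$, with $v\ne0$, $\lambda\ne0$ and $0<s_*<\bar\tau$. Suppose $g_v<0$ on $[0,s_*)$ and $g_v(s_*)=0<g_v'(s_*)$. Suppose also that the map induced by CETC on $\mathbb P$ has a Schur Jacobian at $[v]$. Then the PETC designs $\mathcal S_h$ with this $Q$ satisfy*
$$
\liminf_{h\to0}H(\mathcal S_h)\ge\log\Psi(M(s_*)/\lambda).
$$

*Proof.* Put $X=M(s_*)/|\lambda|$, and assume $\Psi(X)>1$, since otherwise there is nothing to prove. Let $k$ be the number of eigenvalues of $X$ outside the unit circle. Then $\Lambda^kX$ has a simple dominant eigenvalue, of modulus $\Psi(X)$. Given $\varepsilon\in(0,1)$, there is a cone around its eigenvector that every matrix near $\Lambda^kX$ preserves and expands by at least $\Psi(X)-\varepsilon$.

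Arbitrarily small closed neighborhoods of $[v]$ are mapped into their interiors by CETC. On such a neighborhood, for small $h$, the PETC and CETC inter-sample times differ by at most $h$. So PETC also leaves it invariant.

Along a PETC trajectory in this neighborhood, the matrices $M(\tau(x_i))|x_i|/|x_{i+1}|$ are as close to $X$ as we wish. For $|x_0|=1$, the product of the first $l$ of them is $M_w/|M_wx_0|$, where $w=w_l(x_0)$. Hence $\Phi(M_w/|M_wx_0|)\ge(\Psi(X)-\varepsilon)^l$, and Lemma 2 concludes the proof. ∎

For the eigenvalues $0.757$ and $-1.33$ reported in [11], the right-hand side is about $0.56$.

## V. Quantitative analysis: the exact trade-off

We now treat the inter-sample time as a control input that acts on the o-line of the state.

### A. Steering o-lines by timing

Let $\mathfrak l$ be the matrix Lie algebra generated by $F$ and $G$.

**Assumption 1.** $\mathfrak l\,x+\mathbb Rx=\mathbb R^n$ for every $x\ne0$.

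**Proposition 3.** *Assumption 1 holds for every single-input loop with $(A,B)$ controllable, $(K,A)$ observable and $F$ nonsingular. For any number of inputs, it holds for all $(A,B,K)$ outside a proper algebraic set.*

*Proof.* In the single-input case, $(F,B)$ is controllable and $(KF,F)$ is observable. The algebra contains $e^{tF}Ge^{-tF}$, so $\mathfrak l\,x$ contains $(KFe^{-tF}x)\,e^{tF}B$. The scalar factor is nonzero on some interval of $t$. On any interval, the vectors $e^{tF}B$ span $\mathbb R^n$.

In general, it suffices that $I$ and $n^2-1$ fixed iterated brackets be linearly independent. This is the non-vanishing of a polynomial, so one example is enough. Take $F=\mathrm{diag}(2,4,\dots,2^n)$ and let all entries of $BK$ equal one. The differences $2^i-2^j$, $i\ne j$, are distinct. Decomposing $G$ into eigenvectors of $[F,\cdot\,]$ therefore shows that $\mathfrak l$ contains all off-diagonal matrix units. Hence it contains all traceless matrices. ∎

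Assumption 1 is in force for the rest of this section. The set
$$
\mathcal J=\{s\in(0,\bar\tau)\mid\det M(s)\ne0\}
$$
omits only finitely many points of $(0,\bar\tau)$, by analyticity. A word is *admissible* if its letters lie in $\mathcal J$. An o-line $p'$ is *reachable* from $p$ if $p'=M_wp$ for an admissible, possibly empty, word $w$.

An admissible word $u$ is *regular* if, for every $p\in\mathbb P$, the map $u'\mapsto M_{u'}p$ from $\mathcal J^{|u|}$ to $\mathbb P$ is a submersion at $u$. Regularity is an open condition, and an admissible word with a regular subword is regular. By the implicit function theorem, a regular word $u$ has the following property.

> **(R)** For every $p$, any pair $(p_1,p_2)$ close enough to $(p,M_up)$ satisfies $p_2=M_{u'}p_1$ for some $u'$ in a prescribed neighborhood of $u$.

**Definition 2.** Let $\mathcal R$ be the interior of the set of o-lines that are reachable from every o-line. The *timing index* $\kappa$ is the largest dimension of a subspace $V$ with $\mathbb P(V)\subseteq\mathcal R$.

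**Lemma 3.** *There is a regular word $u_0$. The set $\mathcal R$ is nonempty, $M_w\mathcal R\subseteq\mathcal R$ for every admissible $w$, and $M_{u_0}(\operatorname{cl}\mathcal R)\subseteq\mathcal R$.*

The proof is in Appendix B. It follows that $1\le\kappa\le n$, and that
$$
\mathbb P(V)\subseteq\operatorname{cl}\mathcal R\ \Longrightarrow\ \dim V\le\kappa.\tag{6}
$$

**Proposition 4.** *If $F$ has an oscillatory dominant mode, then $\kappa\ge2$. If $F$ has a simple real eigenvalue strictly to the right of all the others, then $\kappa=1$ for all small $\bar\tau$.*

*Proof.* We use $M(s)=I+sF+O(s^2)$. In the first case, $M(s)$ has a dominant non-real pair for small $s$. Its argument is continuous and tends to zero with $s$, so it is an irrational multiple of $\pi$ for some $s\in\mathcal J$. Under this $M(s)$, the orbit of a generic point of $\mathcal R$ accumulates on every o-line of the dominant plane. Now use (6).

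In the second case, choose coordinates $(x',x'')\in\mathbb R\times\mathbb R^{n-1}$ with $F=\mathrm{diag}(-a,F_2)$ and $F_2+F_2^{\mathsf T}\prec-2aI$. The cone $|x''|\le|x'|$ is invariant under $M(s)$ for all small $s$. So for small $\bar\tau$ it contains $\mathcal R$. It contains no plane. ∎

### B. The achievable set

Let $\mathcal W$ be the set of triples $(y,\alpha,\eta)$ for which some nonempty word $w$ with letters in $(0,\bar\tau]$ satisfies
$$
T(w)\ge y|w|,\qquad |\lambda_\kappa(M_w)|\le e^{-\alpha T(w)},\qquad \sum_{j=1}^n\log^+\big(e^{\alpha T(w)}|\lambda_j(M_w)|\big)\le\eta|w|.\tag{7}
$$

**Theorem 3.** *Under Assumption 1, $\operatorname{cl}\mathcal A=\operatorname{cl}\mathcal W$.*

The proof compares both sets with a third.

**Definition 3.** A *cycle* is a nonempty admissible word $w$ together with a unit vector $v$ such that $[v]\in\mathcal R$ and $M_wv=\lambda v$ for some real $\lambda$. The cycle *supports* $(y,\alpha,\eta)$ if
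$$
T(w)\ge y|w|,\qquad|\lambda|\le e^{-\alpha T(w)},\qquad\Psi(M_w/\lambda)\le e^{\eta|w|}.
$$
The set of triples supported by some cycle is $\mathcal C$.

The first lemma shows that only the $\kappa$ largest modes of a schedule are available to a cycle.

**Lemma 4.** *Every cycle satisfies $|\lambda|\ge|\lambda_\kappa(M_w)|$.*

*Proof.* Let $E$ be the real invariant subspace of $M_w$ for the eigenvalues of modulus greater than $|\lambda|$, and let $j=\dim E$. For $e\in E$ we have $\lambda^kM_w^{-k}(v+e)\to v$. Since $\mathcal R$ is open and forward invariant, $[v+e]\in\mathcal R$. These o-lines are dense in $\mathbb P(\mathbb Rv\oplus E)$, so $j+1\le\kappa$ by (6). Hence $|\lambda|=|\lambda_{j+1}(M_w)|\ge|\lambda_\kappa(M_w)|$. ∎

The second lemma closes a trajectory into a cycle at a bounded cost.

**Lemma 5.** *For every compact $\mathcal D\subseteq\mathcal R$ there is $c\ge1$ with the following property. Let $w$ be admissible and let $x$ be a unit vector with $[x]\in\mathcal D$. Then there is a word $u$ with $|u|\le c$ such that $(wu,x)$ is a cycle, and its eigenvalue satisfies*
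$$
|\lambda|\le c|M_wx|,\qquad\Psi(M_{wu}/\lambda)\le c^{2n}\,\Phi(M_w/|M_wx|).
$$

*Proof.* Any $p\in\mathbb P$ can be sent to any $p'\in\mathcal D$ by an admissible word that starts with $u_0$, and such a word is regular. By (R) and compactness of $\mathbb P\times\mathcal D$, connecting words $u$ can be chosen with $|u|$, $\|M_u\|$ and $\|M_u^{-1}\|$ bounded by one constant $c$.

Take $p=[M_wx]$ and $p'=[x]$, and put $r=|M_wx|$. Then $r/c\le|\lambda|\le cr$. Moreover $M_{wu}/\lambda=(rM_u/\lambda)(M_w/r)$, where $\|rM_u/\lambda\|\le c^2$. Now apply (1). ∎

The constructive step, proved in Appendix C, turns a cycle into a triggering condition.

**Proposition 5.** $\mathcal C\subseteq\operatorname{cl}\mathcal A$.

*Proof of Theorem 3.* In view of Proposition 5, it suffices to prove three inclusions.

*$\mathcal C\subseteq\mathcal W$.* The second inequality of (7) follows from Lemma 4. The third follows from $\Psi(e^{\alpha T(w)}M_w)\le\Psi(M_w/\lambda)$.

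*$\mathcal A\subseteq\operatorname{cl}\mathcal C$.* Let $\mathcal S$ achieve $(y,\alpha,\eta)$, and let $0<y'<y$. Let $\mathcal D$ be a closed ball in $\mathcal R$, and $U$ its set of unit vectors. For large $l$, take $w$ and $U_w$ as in (5). Choose an admissible word $w'$ of length $l$ with
$$
|T(w')-T(w)|\le1,\qquad\|M_{w'}-M_w\|\le e^{-\alpha T(w)}.
$$
Lemma 1, applied to $M_{w'}$ and $U_w$, gives $x\in U_w$ with
$$
|M_{w'}x|\le(C+1)e^{-\alpha T(w)},\qquad\Phi(M_{w'}/|M_{w'}x|)\le2c_nN(l)/\mu(U).
$$
Lemma 5 closes $(w',x)$ into a cycle. This changes the length and duration by bounded amounts, and the two estimates by bounded factors. As $l\to\infty$, these cycles support triples converging to $(y',\alpha,\eta)$. Finally let $y'\to y$.

*$\mathcal W\subseteq\operatorname{cl}\mathcal C$.* After an arbitrarily small change of the triple, the inequalities (7) are strict. We may then take $w$ admissible. Put $X=e^{\alpha T(w)}M_w$, so that $|\lambda_\kappa(X)|<1$ and $\Psi(X)\le e^{\eta|w|}$.

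Choose $V$ of dimension $\kappa$ with $\mathbb P(V)\subseteq\mathcal R$. Let $\mathcal D\subseteq\mathcal R$ be a compact connected neighborhood of $\mathbb P(V)$. Regard $|X^kx|$, for unit vectors $x$, as a function on $\mathcal D$.

The stable subspace of $X$ has dimension at least $n-\kappa+1$, so it meets $V$ nontrivially. Hence $\min_{\mathcal D}|X^kx|\to0$. Since $\mathcal D$ spans $\mathbb R^n$, there is $c'\in(0,1]$ with $\max_{\mathcal D}|X^kx|\ge c'\|X^k\|$ for all $k$. By connectedness, for large $k$ there is a unit vector $x_k$ with $[x_k]\in\mathcal D$ and
$$
|X^kx_k|=\min\big(1,\max\nolimits_{\mathcal D}|X^kx|\big).
$$
It satisfies
$$
|M_{w^k}x_k|\le e^{-\alpha T(w^k)},\qquad\Phi\big(M_{w^k}/|M_{w^k}x_k|\big)\le\max\big(\Phi(X^k),\,c'^{-n}\big).
$$
Close $(w^k,x_k)$ by Lemma 5 and let $k\to\infty$. By (1), the resulting cycles support triples converging to $(y,\alpha,\eta)$. ∎

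### C. The largest possible savings

**Corollary 2.** *Under Assumption 1, let $\alpha\ge0$. The supremum of $\mathrm{ILA}$ over PETC designs with a decay rate greater than $\alpha$ equals $y_\kappa(\alpha)$. No sampling rule for (2) with inter-sample times in $(0,\bar\tau]$ and a decay rate greater than $\alpha$ has a larger $\mathrm{ILA}$. This includes CETC and rules with memory.*

*Proof.* Suppose $|\lambda_\kappa(M_w)|<e^{-\alpha T(w)}$. Then $(T(w)/|w|,\alpha',\eta)\in\mathcal W$ for some $\alpha'>\alpha$ and some $\eta$. By Theorem 3, the supremum is at least $y_\kappa(\alpha)$.

Conversely, let any rule have decay rate $\alpha'>\alpha$ and $\mathrm{ILA}>y>0$. Take its first $l$ inter-sample times from one unit vector $x$ with $[x]\in\mathcal R$. Perturb them to an admissible word as above, and close this word by Lemma 5. For large $l$, the resulting cycle $(z,x)$ has $T(z)>y|z|$ and $|\lambda|<e^{-\alpha T(z)}$. Lemma 4 gives $y\le y_\kappa(\alpha)$. ∎

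The advantage of state-dependent sampling is therefore exactly the gap between $y_1$ and $y_\kappa$. When $\kappa=1$, there is none.

**Remark 1.** The proof of $\mathcal A\subseteq\operatorname{cl}\mathcal C$ needs the bound on the average only for almost every initial state. Discarding a null set of initial states, as the robust metrics of [11] aim to do, does not enlarge $\operatorname{cl}\mathcal A$.

## VI. Examples

**Example 1.** The first case of [11, Example 1] is
$$
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}0&-5\end{bmatrix},
$$
with poles $-1\pm i$. We may take $x(\theta)=(\sin\theta,\ \cos\theta-\sin\theta)^{\mathsf T}$. Then $G_{11}=\mathrm{diag}(10,0)$, and
$$
q-\tfrac12\operatorname{tr}G_{11}=5\cos2\theta,\qquad r^2=\frac{\sin^2\theta+(\cos\theta-\sin\theta)^2}{4\cos^2\theta+(\cos\theta-\sin\theta)^2}.
$$
For $|\theta|<\pi/4$ we have $r(\theta)<r(\pi/2-\theta)$, so $\Gamma<0$. By Theorem 2, rule (4) has zero entropy for small $\nu$. This is in line with the periodic traffic found numerically in [11].

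Now change the entry $3$ of $A$ to $-7$, and change $K$ to $[\,0\ \ 5\,]$. The matrix $F$ is unchanged, but $\Gamma>0$. This loop is chaotic for all small $\nu$.

The second example shows that the standard rule can realize an unbounded gap. Let
$$
A=\begin{bmatrix}2&-20\\-0.1&1\end{bmatrix},\qquad B=\begin{bmatrix}10\\-1\end{bmatrix},\qquad K=\begin{bmatrix}-0.2&1+\zeta\end{bmatrix}.\tag{8}
$$
The matrix $F$ has trace $-\zeta$ and determinant $1-\zeta$, so it is Hurwitz for $0<\zeta<1$.

**Theorem 4.** *Consider loop (8) with any fixed $\bar\tau$. There are positive constants $\sigma,h,y_0,\alpha_0,\zeta_0,C$ such that the following hold for all $\zeta\in[0,\zeta_0]$.*

*(i) PETC with rule (4) has decay rate $\alpha_0$ and $\mathrm{ILA}\ge y_0$.*

*(ii) Every stabilizing periodic schedule has average inter-sample time less than $C\zeta$, even if its letters may exceed $\bar\tau$.*

*In particular, the ratio of the two averages tends to infinity as $\zeta\downarrow0$. At $\zeta=0$, PETC stabilizes the loop and no periodic schedule does.*

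*Proof.* (i) At $\zeta=0$ take $Z=\mathrm{diag}(10,1)$. Then $a=0$, $\omega=1$ and
$$
r^2=\frac{100\cos^2\theta+\sin^2\theta}{100\sin^2\theta+\cos^2\theta},\qquad q=\cos^2\theta+\sin\theta\cos\theta-2\sin^2\theta .
$$
On $(0,\pi/2)$ we have $10\cos\theta/\sqrt{1+100\sin^2\theta}\le r\le\cot\theta+0.1$. Therefore
$$
\int_0^{\pi/2}r\cos^2\theta\,d\theta\ge\int_0^1\frac{10(1-t^2)}{\sqrt{1+100t^2}}\,dt\ge\operatorname{arsinh}10-\tfrac12>2.4,
$$
$$
\int_0^{\pi/2}r\sin^2\theta\,d\theta\le\tfrac12+\tfrac{\pi}{40}<0.6 .
$$
The mixed term of $rq$ integrates to zero over $[0,\pi]$, because $r(\pi-\theta)=r(\theta)$. Hence $\langle r^2q\rangle>0$. By continuity it is bounded away from zero for small $\zeta$, while $a=\zeta/2\ge0$. Theorem 2(iii), with its uniform constants, proves (i).

(ii) Here $A^2=3A$. With $\varphi=(e^{3s}-1)/3$, this gives $\int_0^se^{At}dt=sI+(\varphi-s)A/3$, whose determinant is $s\varphi$. Since $\operatorname{tr}(AF)=-1-2\zeta$,
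$$
\det M(s)=1-\zeta s-\tfrac{1+2\zeta}{3}(\varphi-s)+(1-\zeta)s\varphi=1+\int_0^se^{3t}\big(t-\zeta(1+t)\big)\,dt .
$$
At $\zeta=0$, the logarithm of this function is positive for $s>0$. It behaves like $s^2/2$ near zero and like $3s$ at infinity. The term in $\zeta$ multiplies the determinant by $1-O(\zeta\min(s,1))$. So there are $c,c'>0$ such that, for small $\zeta$,
$$
\log\det M(s)\ge\frac{cs^2}{1+s}-c'\zeta s\qquad\text{for all }s\ge0 .
$$
The right-hand side is convex in $s$. A stabilizing word $w$ has $\det M_w<1$. By Jensen's inequality, its average $y$ satisfies $cy/(1+y)<c'\zeta$, which proves (ii). ∎

By Corollary 1, the traffic in (i) has entropy at least $\alpha_0y_0$ for all small $\zeta$.

## VII. DISCUSSION AND CONCLUSIONS

A periodic schedule is judged by its largest mode. A triggering condition can keep the state on a smaller mode of the same schedule, down to the $\kappa$-th. It must then keep correcting the sampling times to suppress the larger modes, and these corrections are what the behavioral entropy counts. Under Assumption 1, Theorem 3 shows that this mechanism accounts for all possible savings, and gives their exact cost.

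Two practical consequences follow. Requiring zero-entropy traffic, for example to ease scheduling, gives up every asymptotic advantage of PETC over multi-rate sampling. Also, a small threshold does not guarantee orderly traffic. For a planar oscillatory loop with fast checking and $\Gamma\ne0$, the sign of $\Gamma$ decides.

The results have limits. The gain is fixed and there are no disturbances. The designs of Proposition 5 use a time-dependent $Q$, and they may need a very small $h$ and a large overshoot constant. We do not determine the achievable set for a prescribed $h$, for constant $Q$, or when Assumption 1 fails. Finally, (7) ranges over words of all lengths, as does the definition of the best periodic schedule. It characterizes the optimum but is not a finite algorithm.

## Appendix

### A. Proof of Theorem 2

The constants implied by $O(\cdot)$ do not depend on $\sigma$, $h$, the state or the number of steps. For $n=2$ they are locally uniform in $(A,B,K)$, since $Z$ can be chosen continuously near any given loop.

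**Step 1: one sample.** The matrix $F$ is invertible. For $|x|=1$ and $0<s\le2\|F^{-1}\|\sigma$,
$$
|M(s)x-x|-\sigma|M(s)x|=s|Fx|-\sigma+O(\sigma^2).
$$
Hence, for small $\nu$ and all $x\neq0$,
$$
\tau(x)=\sigma\frac{|x|}{|Fx|}\,(1+O(\nu)).
$$
In particular, these times lie in an interval $[c_1\sigma,c_2\sigma]$ with $c_1>0$. Since $AF-F^2=-G$, we also have
$$
M(s)=e^{sF}\big(I-\tfrac12s^2G+O(s^3)\big).
$$

By the choice of $Z$, there is $b>0$ such that $M(s)$ changes a ratio $\rho=|x''|/|x'|\le1$ to at most $e^{-bs}\rho+O(s^2)$. So, for a large fixed $c$ and small $\sigma$, the cone
$$
\mathcal K=\{|x''|\le c\sigma|x'|\}
$$
is invariant under every $M(s)$ with $s\in[c_1\sigma,c_2\sigma]$. For $n=2$, the cone is the whole plane. On $\mathcal K$, the matrix $M(s)$ sends $x'$ to
$$
e^{s(-aI+\omega J)}\big(I-\tfrac12s^2G_{11}\big)x'+O(\sigma^3)|x'|.\tag{9}
$$
Along a trajectory in $\mathcal K$, let $s_i=\tau(x_i)$ and let $\theta_i\in\mathbb R$ be the lifted polar angle of $x_i'$. Then
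$$
s_i=\sigma r(\theta_i)(1+O(\nu)),\qquad\theta_{i+1}=\theta_i+\omega s_i+O(\sigma^2),
$$
$$
\log\frac{|x'_{i+1}|}{|x'_i|}=-as_i-\tfrac12s_i^2q(\theta_i)+O(\sigma^3).\tag{10}
$$

**Step 2: averaging.** Let $\varphi$ be smooth and $\pi$-periodic. The function $\Theta(\theta)=\int_0^\theta(\varphi-\langle\varphi\rangle)/r$ is periodic, hence bounded. By Step 1,
$$
\Theta(\theta_{i+1})-\Theta(\theta_i)=\omega\sigma\big(\varphi(\theta_i)-\langle\varphi\rangle+O(\nu)\big).
$$
Summing gives
$$
\sum_{i<l}\varphi(\theta_i)=l\big(\langle\varphi\rangle+O(\nu)\big)+O(1/\sigma).\tag{11}
$$
Taking $\varphi=r$ and $\varphi=r^2q$, we obtain
$$
t_l=l\sigma\big(\langle r\rangle+O(\nu)\big)+O(1),\qquad\log\frac{|x_l'|}{|x_0'|}=-at_l-\tfrac12l\sigma^2\big(\langle r^2q\rangle+O(\nu)\big)+O(1).
$$
Since $M(s)$ is bounded between samples, this proves (iii).

**Step 3: the lower bound.** Let $x_0\in\mathcal K$ be a unit vector and $w=w_l(x_0)$. The successive images of the plane $x''=0$ under the matrices $M(s_i)$ lie in $\mathcal K$. They are therefore graphs over the $x'$-plane. By (9), the linear maps induced on that plane have log-determinant
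$$
-2as_i-\tfrac12s_i^2\operatorname{tr}G_{11}+O(\sigma^3).
$$
Their product is the leading $2\times2$ block of $Z^{-1}M_wZ$. Call its determinant $\Delta$. By (10) and (11),
$$
\log\frac{\Delta\,|x_0'|^2}{|x_l'|^2}=\sum_{i<l}s_i^2\big(q(\theta_i)-\tfrac12\operatorname{tr}G_{11}\big)+O(l\sigma^3)=l\sigma^2\big(\Gamma+O(\nu)\big)+O(1).\tag{12}
$$
The norm $\|\Lambda^2M_w\|$ is at least a fixed positive multiple of $\Delta$. Hence
$$
\log\Phi(M_w/|M_wx_0|)\ge l\sigma^2(\Gamma-C\nu)-O(1).
$$
The unit vectors of $\mathcal K$ have positive measure, so Lemma 2 gives (i).

**Step 4: the upper bound.** We use a standard count for piecewise monotone maps (cf. [20]). Let $n=2$, identify $\mathbb P$ with the circle $\theta\in\mathbb R/\pi\mathbb Z$, and fix $l$.

The sets on which $w_l$ is constant are semialgebraic. So finitely many points cut the circle into arcs on which $w_l$ is constant. On each arc, the derivative of the $l$-th iterate of the angle map is $\Delta|x_0'|^2/|x_l'|^2$. By (12), it is at most a number $L$ with $\log L\le l\sigma^2(\Gamma+C\nu)+O(1)$.

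Choose $\delta>0$ such that an arc of length $\delta$ contains at most one cut point. Such an arc splits into at most three connected pieces on which $w_l$ is constant. After $l$ steps, the image of each piece is covered by $\lceil L\rceil$ arcs of length $\delta$. By induction, the arc generates at most $(3\lceil L\rceil)^k$ words of length $kl$. Thus $H(\mathcal S)\le l^{-1}\log(3\lceil L\rceil)$. Letting $l\to\infty$ gives (ii). ∎

### B. Proof of Lemma 3

**A regular word exists.** For an admissible word $w=s_1\dots s_m$, let $\mathcal L_w$ be the span of the matrices $M_w^{-1}\,\partial M_w/\partial s_i$. Then
$$
\mathcal L_{uw}=\mathcal L_u+M_u^{-1}\mathcal L_wM_u .
$$
Choose $u_0$ such that $\mathcal L=\mathcal L_{u_0}$ has maximal dimension. Then $\mathcal L_w\subseteq M_{u_0}\mathcal LM_{u_0}^{-1}$ for every $w$. Taking $w=u_0$ and comparing dimensions shows that the right-hand side is $\mathcal L$. Thus $\mathcal L_w\subseteq\mathcal L$ for every $w$.

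Let $s\in\mathcal J$. The words $s$ and $su_0$ give
$$
Y(s):=M(s)^{-1}M'(s)\in\mathcal L,\qquad M(s)^{-1}\mathcal LM(s)=\mathcal L .
$$
Differentiating the second relation gives $[\mathcal L,Y(s)]\subseteq\mathcal L$. So $Y(s)$ belongs to $\{X\in\mathcal L\mid[\mathcal L,X]\subseteq\mathcal L\}$, which is a Lie algebra by the Jacobi identity. Since $Y(s)=F-sG+O(s^2)$, this algebra contains $F$ and $G$. Hence $\mathfrak l\subseteq\mathcal L$.

The derivative of $u\mapsto M_ux$ at $u_0$ has range $M_{u_0}\mathcal Lx$. By Assumption 1, this range and $M_{u_0}x$ together span $\mathbb R^n$. So $u_0$ is regular.

**$\mathcal R$ is nonempty.** Put $X=M_{u_0}$. Let $V$ be spanned by the real and imaginary parts of the eigenvectors of $X$ whose eigenvalues have maximal modulus. On $V$, the map $X$ is a multiple of an isometry for a suitable inner product. So every $p\in\mathbb P(V)$ is a limit point of the sequence $X^kp$.

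Fix such a $p$. Apply (R) at $p$ and at $X^{-1}p$. This gives neighborhoods $\mathcal N$ of $p$ and $\mathcal N'$ of $X^{-1}p$ with two properties:

- $Xp$ is reachable from every point of $\mathcal N$;
- every point of $\mathcal N$ is reachable from every point of $\mathcal N'$.

By recurrence, $X^kp\in\mathcal N'$ for some $k\ge1$. So the points of $\mathcal N$ are mutually reachable. Since $\mathbb P(V)$ is connected, it has an open neighborhood $\mathcal O$ whose points are mutually reachable.

Let $X_\infty$ be a limit point of the sequence $X^k/\|X^k\|$. It is nonzero, and by the Jordan form its range lies in $V$. By regularity, an open set is reachable from any o-line. This set contains an o-line outside $\ker X_\infty$, and the $X$-orbit of that o-line enters $\mathcal O$. Hence $\mathcal O\subseteq\mathcal R$.

**Invariance.** For admissible $w$, the map $M_w$ is a homeomorphism of $\mathbb P$. It maps the set of o-lines reachable from everywhere into itself, so it maps $\mathcal R$ into $\mathcal R$.

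Finally, let $p\in\operatorname{cl}\mathcal R$. By (R), a whole neighborhood of $M_{u_0}p$ is reachable from some point of $\mathcal R$ near $p$. Hence $M_{u_0}p\in\mathcal R$. ∎

### C. Proof of Proposition 5

Let the cycle $(w,v)$, with eigenvalue $\lambda$, support $(y,\alpha,\eta)$. Let $0<\varepsilon<\min(y,\alpha)$. We construct a design that achieves $(y-\varepsilon,\alpha-\varepsilon,\eta+\varepsilon)$.

**Step 1: a long cycle with a regular beginning.** Since $[v]\in\mathcal R$, there is an admissible word $u$ that begins with $u_0^3$ and satisfies $M_uv=\lambda_uv$. Put
$$
z=uw^k=s_0\dots s_{m-1},\qquad\lambda_z=\lambda_u\lambda^k,\qquad d=|u_0|,\qquad\Pi_i=M(s_{i-1})\cdots M(s_0),
$$
with $\Pi_0=I$. Let $\mathrm{pr}$ be the orthogonal projection onto $v^\perp$. Define
$$
b_i=\mathrm{pr}\,\Pi_{i+1}^{-1}M'(s_i)\Pi_iv,\qquad W=\sum_{i<d}b_ib_i^{\mathsf T}.
$$
The operator $W$ on $v^\perp$ does not depend on $k$. It is positive definite because $u_0$ is regular. Fix $\gamma>1$ with $\gamma^{-1}I\prec W\prec\gamma I$, and put
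$$
\gamma'=(d+3)\gamma,\qquad c_0=\big(3\sqrt{d+1}\big)^d\big((1+\gamma)(1+\gamma')\big)^{(n-1)/2}.
$$
We have $\Phi(M_z/\lambda_z)\le\Phi(M_u/\lambda_u)\,\Phi((M_w/\lambda)^k)$. So by (1) we can fix $k$ so large that
$$
T(z)>(y-\varepsilon)m,\qquad|\lambda_z|<e^{-(\alpha-\varepsilon)T(z)},\qquad c_0\,\Phi(M_z/\lambda_z)<e^{(\eta+\varepsilon)m}.\tag{13}
$$
All cycles close enough to $(z,v)$ still satisfy (13) and the bounds on $W$. Their three initial blocks of length $d$ are still regular.

**Step 2: making the orbit simple.** A memoryless trigger must recognize its position on the cycle from the state alone. We therefore arrange that the o-lines $p_i=\Pi_i[v]$, $0\le i<m$, are distinct.

Suppose $p_i=p_j$ with $i\ne j$. Cut the cyclic word $z$ at these two positions. At most two of the three regular blocks are cut, so one of the two resulting words is regular. Call it $z''$, and call the other $z'$.

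After an arbitrarily small change of one letter, $M_{z'}$ is not a multiple of $I$. Otherwise $M(s)$ would be proportional to a fixed matrix on an interval. By analyticity it would then be proportional to $M(0)=I$ for all $s$, contradicting regularity.

Move the starting o-line of $z'$ slightly, to one that $M_{z'}$ does not fix. Then close the orbit by adjusting $z''$, using (R). The new cycle is as close to the old one as we wish. It has $p_i\ne p_j$, and pairs that were distinct remain distinct. Finitely many repetitions make all the $p_i$ distinct. We keep the notation of Step 1 for the resulting cycle.

**Step 3: trapping the state with few letters.** For $e\in v^\perp$ and $0\le i\le m$, put $\psi_i(e)=[\Pi_i(v+e)]$. In these charts,
$$
M(s_i+t)\,\psi_i(e)=\psi_{i+1}\big(e+tb_i+O(|e|^2+t^2)\big),\qquad\psi_m(e)=\psi_0\big(De+O(|e|^2)\big).\tag{14}
$$
Here $D$ is the restriction of $\mathrm{pr}\,M_z/\lambda_z$ to $v^\perp$, so $\Phi(D)\le\Phi(M_z/\lambda_z)$. The first formula has no remainder when $t=0$.

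We correct the error during the first $d$ steps by successive rounding, in the spirit of the nearest-plane method [21]. Define positive definite operators on $v^\perp$ by
$$
P_i=I+\gamma'D^{\mathsf T}D\quad(d\le i\le m),\qquad P_i^{-1}=P_{i+1}^{-1}+b_ib_i^{\mathsf T}\quad(0\le i<d).
$$
Write $\|e\|_i^2=e^{\mathsf T}P_ie$ and $\beta_i=(1+\|b_i\|_{i+1}^2)^{1/2}$. For $i<d$, the formulas for a rank-one update give $\det P_{i+1}=\beta_i^2\det P_i$ and
$$
\|e+tb_i\|_{i+1}^2+t^2=\|e\|_i^2+\beta_i^2\big(t+\beta_i^{-2}b_i^{\mathsf T}P_{i+1}e\big)^2.\tag{15}
$$
Since $P_0^{-1}=P_d^{-1}+W$, we have $\gamma^{-1}I\preceq P_0^{-1}\preceq(1+\gamma)I$. Consequently
$$
\prod_{i<d}\beta_i^2=\frac{\det P_d}{\det P_0}\le\big((1+\gamma)(1+\gamma')\big)^{n-1}\Phi(D)^2,\qquad\|De\|_0^2\le\frac{\|e\|_m^2}{d+3}.\tag{16}
$$

Let $a_i=i+1$ for $i\le d$, and choose $a_d<a_{d+1}<\dots<a_{m-1}<d+2$. For a small $\delta>0$, define
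$$
\mathcal K_i=\psi_i\big(\{e\mid\|e\|_i^2<a_i\delta^2\}\big)\quad(0\le i<m),\qquad\mathcal K_m=\mathcal K_0 .
$$
Define sets of letters by
$$
\mathcal Y_i=\{s_i+t\mid t\in(\delta/\beta_i)\mathbb Z,\ t^2\le(d+1)\delta^2\}\quad(i<d),\qquad\mathcal Y_i=\{s_i\}\quad(d\le i<m).
$$
These letters lie in $\mathcal J$ when $\delta$ is small. For $i<d$, the set $\mathcal Y_i$ has at most $3\sqrt{d+1}\,\beta_i$ elements. So by (16) and (13),
$$
\prod_{i<m}|\mathcal Y_i|\le c_0\,\Phi(M_z/\lambda_z)<e^{(\eta+\varepsilon)m}.\tag{17}
$$

We claim that, for small $\delta$,
$$
\operatorname{cl}\mathcal K_i\subseteq\mathcal O_i:=\bigcup_{s\in\mathcal Y_i}M(s)^{-1}\mathcal K_{i+1}\qquad(0\le i<m).\tag{18}
$$
Let $\|e\|_i^2\le a_i\delta^2$. There are three cases.

- For $i<d$, some $t\in(\delta/\beta_i)\mathbb Z$ makes (15) at most $(a_i+\frac14)\delta^2$. This forces $s_i+t\in\mathcal Y_i$. It also leaves a margin of $\frac34\delta^2$ below $a_{i+1}\delta^2$. The remainder in (14) changes the squared norm by only $O(\delta^3)$.
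- For $d\le i<m-1$, the letter $s_i$ leaves $e$ and its norm unchanged, and $a_i<a_{i+1}$.
- For $i=m-1$, (16) gives $\|De\|_0^2\le\frac{d+2}{d+3}\delta^2$. The remainder again contributes $O(\delta^3)$.

This proves (18).

As $\delta\to0$, each $\mathcal O_i$ shrinks to $p_i$. We fix $\delta$ so small that their closures are pairwise disjoint. By (13) and continuity, we may also require the following. Every word $\tilde z$ of length $m$ whose letter in position $i$ is within $\delta$ of $\mathcal Y_i$, for each $i$, satisfies
$$
T(\tilde z)\ge(y-\varepsilon)m,\qquad|M_{\tilde z}x|\le e^{-(\alpha-\varepsilon)T(\tilde z)}|x|\quad\text{for }[x]\in\mathcal K_0.\tag{19}
$$

**Step 4: steering into the trap.** Triggering regions will overlap, and the earliest one fires. To be insensitive to this, we use a continuous control-Lyapunov function (cf. [22]).

Choose a continuous $\chi:\mathbb P\to[0,1]$ that vanishes near $p_0$ and equals one outside $\mathcal K_0$. We have $p_0\in\mathcal R$, and $\mathbb P$ is compact. So there are a finite set $\mathcal Y\subset\mathcal J$ and an integer $L$ such that every o-line is sent into $\{\chi=0\}$ by a word over $\mathcal Y$ of length at most $L$. Put
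$$
\mathcal V(p)=\min\big\{|u'|+(L+1)\chi(M_{u'}p)\ \big|\ u'\text{ is a word over }\mathcal Y,\ 0\le|u'|\le L\big\}.
$$
This function is continuous and takes values in $[0,L]$. If $p\notin\mathcal K_0$, a minimizing word is nonempty, and its first letter $s$ satisfies $\mathcal V(M(s)p)\le\mathcal V(p)-1$.

By (18), the compact set $\mathbb P\setminus\bigcup_i\mathcal O_i$ misses every $\operatorname{cl}\mathcal K_i$. We can therefore cover it by finitely many small open balls $\mathcal B_j$ that miss every $\operatorname{cl}\mathcal K_i$, each with a letter $s_j'\in\mathcal J$ such that
$$
\mathcal V(M(s_j')p)<\mathcal V(p)-\tfrac12\qquad\text{on }\operatorname{cl}\mathcal B_j.\tag{20}
$$

**Step 5: the triggering condition.** We now have finitely many pairs, each made of a letter and an open set:

- the *trapping pairs* $(s,M(s)^{-1}\mathcal K_{i+1})$ of index $i$, for $s\in\mathcal Y_i$;
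- the *steering pairs* $(s_j',\mathcal B_j)$.

Their sets cover $\mathbb P$. Keep $\mathcal K_i$, $\mathcal B_j$ and $\mathcal V$ fixed, and move the letters of the pairs slightly and independently. By compactness, this preserves the covering, the disjointness of the sets $\mathcal O_i$, and (18)–(20). So we can choose a small $h$ with $\bar\tau\in h\mathbb N$ and move the letters to pairwise distinct points of $h\mathbb N\cap\mathcal J$.

Each $\mathcal B_j$, as a ball for the angle between o-lines, is the set where a quadratic form is positive. So is each $\mathcal K_i$, $0\le i<m$, with the form
$$
a_i\delta^2\,(v^{\mathsf T}\Pi_i^{-1}x)^2-\|\mathrm{pr}\,\Pi_i^{-1}x\|_i^2 .
$$
At the letter $s$ of a trapping pair of index $i$, let $Q(s)$ evaluate the form of $\mathcal K_{i+1}$ on the current state. At the letter of a steering pair, let it evaluate the form of $\mathcal B_j$ on the held state. At all other times put $Q(s)=0$. Then, for $x\neq0$, the time $\tau(x)$ in (3) is the letter of a pair whose set contains $[x]$.

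By (20), at most $2L$ consecutive samples are fired by steering pairs. A trapping pair of index $i$ sends the o-line into $\mathcal K_{i+1}$. On $\mathcal K_i$, only trapping pairs of index $i$ can fire. Hence every nonzero trajectory reaches $\mathcal K_0$ within $2L+m$ samples, and from then on it visits $\mathcal K_0,\dots,\mathcal K_{m-1}$ cyclically.

After this bounded prefix, the traffic is a concatenation of words from $\mathcal Y_0\times\dots\times\mathcal Y_{m-1}$. The zero state only adds the traffic $\bar\tau^\omega$. By (17), the entropy is at most $\eta+\varepsilon$. By (19), the design has $\mathrm{ILA}\ge y-\varepsilon$ and decay rate $\alpha-\varepsilon$. ∎
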